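# Simulating the Interpose PUF by an XOR Arbiter PUF

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many chains an XOR Arbiter PUF needs to imitate an $n$-stage $(k_u,k_l)$-Interpose PUF in the noise-free additive delay model. For arbitrary delays and uniform challenges, we show that any error $\epsilon>0$ is reached with a number of chains independent of $n$. For Gaussian delays, $2^{O(k_uk_l/\epsilon)}$ chains give expected error $\epsilon$ under every challenge distribution fixed independently of the chip. Both results rest on a Kakeya-type construction modulo 2. Exact simulation is always possible with $O(k_uk_l\,n^3\log n)$ chains. Conversely, for fixed $k_u,k_l$ and middle interposition, almost every Gaussian chip requires $\Omega(\min\{\epsilon^{-1/4},n^{1/12}\})$ chains for error $\epsilon$ on uniform challenges.

## 1 Introduction

A Physically Unclonable Function (PUF) derives its responses from manufacturing variations, so that a device can be authenticated without a stored key. The Arbiter PUF (APUF) is the standard example. It is easy to learn, and designers therefore combine several arbiter chains. The XOR Arbiter PUF takes the parity of their responses; its PAC learnability was studied in [8]. The Interpose PUF (iPUF) [12] inserts the response of one XOR PUF into the challenge of another.

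Analyses of the iPUF often replace it by an XOR PUF. The linear approximation of its designers [12] ignores the interpose bit, and is about 75% accurate when that bit is in the middle. Chatterjee, Mukhopadhyay and Hazra [5] base their PAC analysis on the lower XOR PUF with a guessed interpose bit. This leaves error $(1-\eta)/2$, where $\eta$ is the probability that the bit does not matter. The splitting attack [15] is more accurate, but its model is again an iPUF. These works leave a basic question unasked: *is the loss of accuracy unavoidable, or is an iPUF just an XOR PUF with more chains?*

In this work, we show that the loss can be made arbitrarily small with a number of chains that does not depend on the number of stages. This is unexpected geometrically. The iPUF contains ANDs of two threshold functions, whose decision boundaries turn a corner, whereas the boundary of an XOR consists of complete hyperplanes. We also show that exact simulation of a typical chip, with fixed layer sizes and middle interposition, takes $n^{\Theta(1)}$ chains.

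Our approximation builds on Besicovitch's compression of triangles [4] and the iterated Venetian blinds used by Falconer [7]. Those constructions control unions of lines, while we need to control a parity. Our exact simulation applies a decomposition of Hansen and Podolskii [10]. The closest lower bound is Sherstov's [14]: certain intersections of two halfspaces have threshold degree $\Omega(n)$, so specially chosen iPUFs need $\Omega(n)$ chains for exact simulation. For polynomially bounded integer weights, that degree is only logarithmic [2]. Our lower bound uses a different argument, holds for typical chips, and tolerates error.

## 2 Background

This section fixes the model and lists the known results that we use. Throughout, $\operatorname{sgn}(0)=1$, and $[\cdot]$ denotes the indicator of an event.

### 2.1 Physically Unclonable Functions

#### 2.1.1 Arbiter PUF

For a challenge $c\in\{-1,1\}^n$, put $z_l=\prod_{j=l}^n c_j$ and $z_{n+1}=1$. The map $c\mapsto z=(z_1,\dots,z_n)$ is a bijection of the cube, so we also call $z$ the challenge. A *form* is an affine function $L(z)=\sum_{l=1}^{n+1}w_lz_l$. In the additive delay model, an APUF (a *chain*) outputs $\operatorname{sgn}L(z)$. Every real weight vector is realized by suitable delays.

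#### 2.1.2 XOR Arbiter PUF

A $K$-XOR PUF outputs $\prod_{j=1}^K\operatorname{sgn}L_j(z)$. A product of XOR PUFs is an XOR PUF, and the numbers of chains add.

#### 2.1.3 Interpose PUF

The upper layer of a $(k_u,k_l)$-iPUF computes $s=\prod_{i=1}^{k_u}\operatorname{sgn}U_i(z)$. This bit is inserted at position $t$ of the challenge given to the $k_l$ lower chains. A lower chain with weights $w_1,\dots,w_{n+2}$ has delay difference

$$s\sum_{l=1}^{t}w_lz_l+\sum_{l=t}^{n+1}w_{l+1}z_l .$$

For the $j$th lower chain, denote this form by $X_j$ when $s=1$ and by $Y_j$ when $s=-1$. The response $f$ equals $f_+=\prod_j\operatorname{sgn}X_j$ if $s=1$, and $f_-=\prod_j\operatorname{sgn}Y_j$ otherwise.

A *Gaussian chip* is an iPUF whose weights are independent $N(0,1)$ variables.

### 2.2 Linear threshold functions

In the following facts, $z$ is uniform on the cube.

* **Erdős [6].** If $|v_1|,\dots,|v_r|\ge a>0$, then $\sum v_lz_l$ lies in any given open interval of length $2a$ with probability $O(r^{-1/2})$.
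* **Berry–Esseen.** If $\sum v_l^2=\sigma^2>0$ and all $|v_l|\le\gamma\sigma$, the distribution function of $\sum v_lz_l$ is within $O(\gamma)$ of that of $N(0,\sigma^2)$.
* **Muroga [11].** Every threshold function of $n$ bits can be written with integer weights of size $2^{O(n\log n)}$.
* **Peres [13].** Flipping each bit independently with probability $q\le1/2$ changes a threshold function with probability at most $2\sqrt q$.

The last bound also holds for unequal flip probabilities $q_l\le q$. Indeed, the probability that a Boolean function $h$ changes is $\frac12\sum_S\hat h(S)^2\big(1-\prod_{l\in S}(1-2q_l)\big)$, which is nondecreasing in each $q_l$.

## 3 XOR Simulation of Interpose PUF

First, we write the iPUF as a product of quadrant functions. Next, we approximate a quadrant by a parity of half-planes, and apply this to Gaussian and then to arbitrary delays. We then give the exact simulation. Finally, we bound the number of chains from below.

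### 3.1 Product representation of Interpose PUF

Let $Q(u,x)=-1$ if $u<0$ and $x<0$, and $Q(u,x)=1$ otherwise. The interpose bit is $-1$ exactly when an odd number of the $U_i$ are negative. Hence

$$f=f_+\prod_{i=1}^{k_u}(f_+f_-)^{[U_i<0]}=f_+\prod_{i=1}^{k_u}\prod_{j=1}^{k_l}Q(U_i,X_j)\,Q(U_i,Y_j).\tag{1}$$

It remains to simulate the $2k_uk_l$ factors $Q$. We will use the fact that an XOR PUF can be switched on by a linear equation.

**Lemma 1.** *If $H$ is a $K$-XOR PUF and the form $E$ is integer-valued on the cube, then $H^{[E=0]}$ is a $2K$-XOR PUF.*

*Proof.* For each chain $\operatorname{sgn}L$ of $H$, take $M>\max|L|$. The product $\operatorname{sgn}(L+ME)\operatorname{sgn}(E)$ equals $\operatorname{sgn}L$ where $E=0$, and equals $1$ elsewhere. ∎

### 3.2 Approximation of a quadrant by a parity of half-planes

**Lemma 2.** *For every integer $N\ge20$ there is a product $F_N$ of at most $9^N$ signs of affine functions on $\mathbb R^2$ such that, for independent standard Gaussians $u,x$,*

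$$\Pr[F_N(u,x)\ne Q(u,x)]\le 40/N.$$

*Proof.* Put $\tau=(u+x)/\sqrt2$ and $\xi=(u-x)/\sqrt2$. These are independent standard Gaussians, and $Q=-1$ exactly when $\tau<-|\xi|$. We ignore null sets.

To a point $P=(a,b)$ of an auxiliary plane, attach the affine function $\ell_P=\xi-(b-a\tau)$. To a segment $e=PP'$, attach $\chi_e=\operatorname{sgn}\ell_P\cdot\operatorname{sgn}\ell_{P'}$. Then $\chi_e=-1$ only if $\xi$ lies in the image of $e$ under the projection $\pi_\tau(a,b)=b-a\tau$.

For any polygonal path from $(-1,0)$ to $(1,0)$, the product over its edges telescopes:

$$\prod_e\chi_e=\operatorname{sgn}(\xi-\tau)\operatorname{sgn}(\xi+\tau).\tag{2}$$

The right side is $-1$ on the double wedge $|\xi|<|\tau|$, of which we want one half. We will build a path whose edges fall into two classes, one with small projection for $\tau>0$ and the other for $\tau<0$.

*Construction.* Let $J=N-10$ and define

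$$m_j=\frac{j}{N-j},\qquad g_j=m_{j+1}-m_j=\frac{N}{(N-j)(N-j-1)}.$$

For $0\le j<J$ we have

$$g_{j+1}\le\tfrac54g_j,\qquad g_j\le\tfrac{11}{10}(1+m_j)^2/N.\tag{3}$$

Every edge has a label $(i,j)$ and has slope $m_j$ or $-m_i$. Start with the straight segment, which has label $(0,0)$ and slope $m_0=0$.

An edge with label $(i,j)$, slope $m_j$ and horizontal width $w$ is replaced by three consecutive children. Put $p=g_j/(m_{j+1}+m_{i+1})\in(0,1)$.

* The two outer children have width $(1-p)w/2$, slope $m_{j+1}$ and label $(i,j+1)$.
* The middle child has width $pw$, slope $-m_{i+1}$ and label $(i+1,j)$.

The endpoints are preserved because $(1-p)m_{j+1}-pm_{i+1}=m_j$. Edges of negative slope are replaced by the mirror-image rule, with the roles of $i$ and $j$ exchanged.

An edge is *final*, and is not replaced, once its slope is $\pm m_J$. Each generation increases $i+j$ by one, so there are at most $3^{2J-1}$ final edges. No slope repeats along a line of descent. A final edge of slope $m_J$ has an ancestor of each slope $m_0,\dots,m_{J-1}$, and the symmetric statement holds for slope $-m_J$.

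*Descendants stay close.* For an edge $e$ of slope $\pm m_j$ and width $w$, let $D(e)=g_jw$. Its children lie within vertical distance $g_j(1-p)w/2\le D(e)/2$ of $e$.

We claim that every child $e'$ has $D(e')\le\frac34D(e)$. By symmetry, assume that $e$ has slope $m_j$. For an outer child, (3) bounds the ratio by $5/8$. For the middle child, the ratio is $g_{i+1}/(m_{j+1}+m_{i+1})$. The denominator is at least $2g_0$ if $i=0$, and at least $g_i+g_{i-1}\ge\frac95g_i$ otherwise. The ratio is therefore at most $25/36$, which proves the claim.

Summing the geometric series, all descendants of $e$ lie within vertical distance $2D(e)$ of $e$.

*Error.* Let $F_\pm$ be the product of $\chi_e$ over the final edges of slope $\pm m_J$. Set $F_N=F_+$. It has at most $2\cdot3^{2J-1}\le9^N$ factors.

Suppose that $m_j\le\tau<m_{j+1}$ with $j<J$. The descendants of an edge of slope $m_j$ and width $w$ project into an interval of length at most

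$$|m_j-\tau|\,w+4g_jw\le5g_jw.$$

The edges of slope $m_j$ have non-overlapping horizontal ranges, so their widths total at most $2$. Every edge used in $F_+$ descends from one of them. Hence $F_+=1=Q$ except for $\xi$ in a set of length at most $10g_j$.

If $m_j\le-\tau<m_{j+1}$, the same argument gives $F_-=1$ outside a set of length at most $10g_j$. There, (2) shows that $F_+=-1$ exactly when $|\xi|<|\tau|$, so again $F_+=Q$.

A set of length $10g_j$ has Gaussian measure at most $4g_j$. Using (3), $m_J\ge N/20$ and Markov's inequality, the total error is at most

$$\Pr[|\tau|\ge m_J]+\frac{4.4}{N}\,\mathbb E(1+|\tau|)^2\le\frac{20}N+\frac{18}N.\qquad∎$$

### 3.3 Simulation for Gaussian delays

**Theorem 1.** *For all $n,t,k_u,k_l$ and $0<\epsilon<1$, there is an explicit map from the weights of an iPUF $f$ to an XOR PUF $H$ with $2^{O(k_uk_l/\epsilon)}$ chains such that, for a Gaussian chip and every fixed challenge $z$,*

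$$\Pr_{\rm chip}[H(z)\ne f(z)]\le\epsilon .$$

*Proof.* Take $N=\lceil80k_uk_l/\epsilon\rceil$. In (1), replace each factor $Q(U_i,L)$ by

$$F_N\big(U_i/\sqrt{n+1},\;L/\sqrt{n+2}\big).$$

An affine function of two forms is a form, so the result is an XOR PUF with at most $k_l+2k_uk_l9^N$ chains. For fixed $z$, the two arguments of $F_N$ are independent standard Gaussians. Lemma 2 and a union bound give error at most $80k_uk_l/N\le\epsilon$. ∎

The expected error is thus at most $\epsilon$ under every challenge distribution fixed independently of the chip. By Markov's inequality, using $\epsilon\delta$ in place of $\epsilon$ gives error at most $\epsilon$ with confidence $1-\delta$.

### 3.4 Simulation for arbitrary delays

For uniform challenges, no assumption on the delays is needed.

**Lemma 3.** *For any forms $U,L$ and $0<\gamma\le1/2$, some XOR PUF with $2^{O(\gamma^{-5})}$ chains differs from $Q(U,L)$ on an $O(\gamma)$ fraction of the cube.*

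*Proof.* Add a tiny positive constant to both forms, so that they never vanish on the cube and keep their signs.

For $V\in\{U,L\}$, let $I_V$ index the $\lceil\gamma^{-2}\rceil$ variables with the largest absolute coefficients, or all variables if there are fewer. Let $\mu$ and $\sigma^2$ be the conditional mean and variance of $V$ given these variables. Put $\rho_V=|\mu|+\sigma>0$. We claim that, with probability $1-O(\gamma)$,

$$\gamma^2/3\le\sqrt\gamma\,|V|/\rho_V\le1.\tag{4}$$

If $\sigma=0$, then $|V|=\rho_V$ and (4) holds. Suppose that $\sigma>0$. By Chebyshev's inequality, $|V-\mu|\le\sigma/\sqrt\gamma$ with probability at least $1-\gamma$.

Also, $|V|\ge\gamma\sigma$ with probability $1-O(\gamma)$. If all coefficients in $I_V$ have size at least $\gamma\sigma$, this follows from the Erdős bound. Otherwise all coefficients outside $I_V$ are smaller than $\gamma\sigma$, and it follows from Berry–Esseen.

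On these two events, $|V|\le\rho_V/\sqrt\gamma$ and $\rho_V\le|V|+2\sigma/\sqrt\gamma\le3\gamma^{-3/2}|V|$. This proves the claim.

Let $\lambda_U,\lambda_L$ be absolute values of independent standard Gaussians, and put $\tilde V=\lambda_V\sqrt\gamma\,V/\rho_V$. Fix a challenge satisfying (4) for both forms. The density of $(\tilde U,\tilde L)$ is then at most $36\gamma^{-4}$ times the standard Gaussian density. With $N=\lceil\gamma^{-5}\rceil$, Lemma 2 gives $F_N(\tilde U,\tilde L)=Q(U,L)$ with probability $1-O(\gamma)$. By averaging, we can fix $\lambda_U,\lambda_L$ so that equality holds on a $1-O(\gamma)$ fraction of the cube.

Fixing the variables in $I_U\cup I_L$ splits the cube into $2^{O(\gamma^{-2})}$ subcubes. On each subcube, $\rho_U$ and $\rho_L$ are constant, so $F_N(\tilde U,\tilde L)$ agrees with an XOR PUF of at most $9^N$ chains. Each subcube is the zero set of an integer-valued form, namely the number of fixed variables with the wrong value. Apply Lemma 1 to each subcube and multiply the results. ∎

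**Theorem 2.** *For $0<\epsilon<1$, every $(k_u,k_l)$-iPUF, with any $n$, $t$ and real weights, agrees on at least a $1-\epsilon$ fraction of challenges with an XOR PUF of $2^{O((k_uk_l/\epsilon)^5)}$ chains.*

*Proof.* Apply Lemma 3 to each factor $Q$ of (1), with $\gamma$ a small constant times $\epsilon/(k_uk_l)$. ∎

No other way of combining a bounded number of chains escapes such a simulation.

**Corollary 1.** *For all $r$ and $\epsilon>0$ there is $K(r,\epsilon)$, independent of $n$, such that every Boolean function of $r$ chains is within error $\epsilon$ of a $K(r,\epsilon)$-XOR PUF on uniform challenges.*

*Proof.* Every Boolean function of $r$ bits is an XOR of at most $2^r$ ANDs, so it suffices to treat an AND of $r$ chains. By induction, approximate the AND of the first $r-1$ within $\epsilon/2$ by an XOR of $K$ chains. Taking the AND with the last chain gives an XOR of $K$ two-chain ANDs. Approximate each within $\epsilon/(2K)$ by Lemma 3. ∎

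### 3.5 Exact simulation

**Theorem 3.** *Every $(k_u,k_l)$-iPUF with $n\ge2$ equals an XOR PUF with $O(k_uk_l\,n^3\log n)$ chains. If its weights are integers in $[-W,W]$ with $W\ge1$, then $O(k_uk_l\,nW)$ chains with integer weights of size $\mathrm{poly}(n,W)$ suffice.*

*Proof.* Suppose that $\{U<0\}$ is a disjoint union of $R$ sets $\{E=0\}$, where each $E$ is an integer-valued form. By Lemma 1, $Q(U,L)=(\operatorname{sgn}L)^{[U<0]}$ is then a $2R$-XOR PUF. If this holds for every $U_i$, equation (1) gives at most $k_l+4k_uk_lR$ chains.

For bounded integer weights, take $E=U+j$ with $1\le j\le(n+1)W$.

For real weights we follow [10]. By Muroga's bound, we can write $\{U<0\}=\{\sum v_ly_l\ge T\}$. Here $y_l=(1\pm z_l)/2$, the $v_l$ are integers in $[0,2^d)$, and $d=O(n\log n)$. If $T\le0$, take $E\equiv0$.

Otherwise, put $S_h=\sum\lfloor v_l/2^h\rfloor y_l$. Then $S_d=0$ and $0\le S_h-2S_{h+1}\le n$. Thus $S_0\ge T$ holds exactly when

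$$2^hS_h\ge T>2^{h+1}S_{h+1}$$

for some $h<d$, and this $h$ is unique. For each $h$, the condition allows at most $(n+1)^2$ values $(a,b)$ of $(S_h,S_{h+1})$. Each value is specified by one equation $(S_h-a)+M(S_{h+1}-b)=0$, with $M$ a large integer. Hence $R\le d(n+1)^2$. ∎

Combining this with the automaton view of an APUF [9] gives a consequence for learning.

**Corollary 2.** *If the learner may also query chosen challenges, iPUFs with integer weights in $[-W,W]$ are PAC learnable under every distribution in time $\mathrm{poly}(n,W,k_u,k_l,1/\epsilon,\log(1/\delta))$.*

*Proof.* Each chain in the second part of Theorem 3 is computed by an automaton with $\mathrm{poly}(n,W)$ states, which stores the stage and the delay difference. Extend its $\mathbb F_2$-valued response by zero to strings of other lengths. Its Hankel matrix, indexed by prefixes and suffixes, has rank at most the number of states. Rank over $\mathbb F_2$ is subadditive under XOR, so the iPUF has polynomial rank.

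By [3], such a function is exactly learnable from membership and equivalence queries, in time polynomial in the rank and the counterexample length. In the PAC model, random examples can replace the equivalence queries [1]. ∎

### 3.6 Lower bound on the number of chains

We first prove a bound in the plane and then transfer it to the cube.

**Lemma 4.** *There is an absolute constant $\kappa_0>0$ such that every product $F$ of $K\ge1$ signs of affine functions differs from $Q$ on a subset of $[-10,10]^2$ of area at least $\kappa_0/K^2$.*

*Proof.* Suppose that this area is $\delta<\kappa_0/K^2$. After cancelling repeated lines, $F$ is, up to sign and a null set, a product over at most $K$ distinct lines.

For two lines $x=a+bu$ and $x=a'+b'u$, put $d=|a-a'|+|b-b'|$. Let $u_0$ be uniform in $[0,1]$, and let $\rho=1/(12K^2)$. If $|b-b'|\ge d/3$, the heights of the two lines at $u_0$ differ by less than $\rho d$ with probability at most $6\rho$. Otherwise they always differ by at least $d/3$.

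Note that $Q=1$ on the line $u=u_0$. By a union bound and Markov's inequality, we can choose $u_0$, avoiding the vertical lines of $F$, so that:

* every two non-vertical lines have heights at least $\rho d$ apart at $u_0$;
* the set $\{x\in[-10,10]:F(u_0,x)=-1\}$ has length at most $2\delta<1$.

Call a line *flat* if $|a|\le3$ and $|b|\le2$. A flat line crosses $u=u_0$ at a height in $[-5,5]$. It bounds an interval on which $F=-1$, and this short interval must end at another line. Pair these two lines. We obtain a matching $M_1$ that covers all flat lines and satisfies

$$\sum_{M_1}d\le\Delta:=24K^2\delta .$$

Exchanging the axes defines *upright* lines, and gives a matching $M_2$ that covers them and satisfies the same bound in the exchanged coordinates.

Measure the distance between two lines by that of their unit coefficient vectors in $\mathbb R^3$, up to sign. This is at most $d$, so each connected component of $M_1\cup M_2$ has diameter at most $2\Delta$.

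A line meeting $[-1,1]^2$ has $|a|\le2$ and $|b|\le1$, possibly after exchanging the axes. By compactness, if $\kappa_0$ is small, its component consists entirely of flat lines or entirely of upright lines. That component is therefore perfectly matched by $M_1$ or by $M_2$.

On $[-1,1]^2$, the function $F$ is consequently, up to sign, a product over disjoint pairs with $\sum d\le2\Delta$. Each pair contributes a constant outside the region between its lines, which has area at most $2d$ in this square. So $F$ is constant on the square outside a set of area at most $4\Delta$. But $Q$ differs there from either constant on a set of area at least $1$. Hence $\delta+4\Delta\ge1$, which is false for small $\kappa_0$. ∎

**Theorem 4.** *Fix $k_u,k_l\ge1$ and let $t=\lfloor n/2\rfloor$. There is $\kappa=\kappa(k_u,k_l)>0$ such that a Gaussian chip $f$ has the following property with probability $1-o(1)$ as $n\to\infty$. Every $K$-XOR PUF $H$ that differs from $f$ on at most an $\epsilon$ fraction of challenges satisfies*

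$$K\ge\kappa\min\{\epsilon^{-1/4},\,n^{1/12}\}.$$

*In particular, exact simulation requires $K\ge\kappa n^{1/12}$.*

*Proof.* Let $r=k_u+2k_l$ be the number of forms $U_i,X_j,Y_j$. Let $\nu,\nu'\in\{-1,1\}^n$ be the signs of the coefficients of $z_1,\dots,z_n$ in $U_1$ and $X_1$, respectively. The formulas for $f$ and $H$ define them on all of $\mathbb R^n$. We will restrict both to a random plane.

Put $p=n^{-1/2}$, and assume that $p\le1/4$. Independently assign each index to $J_1$, $J_2$ or $J_0$, with probabilities $p$, $p$ and $1-2p$. Choose the bits in $J_0$ uniformly. Let $\omega$ denote the partition together with these bits.

For $\theta\in\Theta=[-\frac12,\frac12]^2$, complete $z$ with independent bits, of mean $\theta_1\nu_l$ on $J_1$ and $\theta_2\nu'_l$ on $J_2$. Put $\bar z=\mathbb E[z\mid\omega]$. For fixed $\omega$, this is an affine function of $\theta$.

*Step 1: the error remains small on $z$.* For fixed $\theta$, the bits of $z$ are independent and have means of size at most $p$. The density of $z$ with respect to the uniform distribution has second moment at most $(1+p^2)^n\le e$. By Cauchy–Schwarz,

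$$\Pr[f(z)\ne H(z)]\le\sqrt{e\epsilon}.$$

*Step 2: $z$ can be replaced by $\bar z$.* Fix $\theta$ and any form $L$. Let $z'$ be a conditionally independent copy of $z$ given $\omega$.

Given $\omega$, the variable $Z=L(z')-L(\bar z)$ is a sum of independent centered terms, each with fourth moment at most three times its squared variance. So $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}$. The positive and negative parts of $Z$ both have mean $\mathbb E|Z|/2$. By Cauchy–Schwarz, each of the events $Z\ge0$ and $Z\le0$ has probability at least $1/12$. It follows that

$$\Pr[\operatorname{sgn}L(z)\ne\operatorname{sgn}L(\bar z)]\le12\Pr[\operatorname{sgn}L(z)\ne\operatorname{sgn}L(z')].$$

Without conditioning on $\omega$, the pairs $(z_l,z'_l)$ are independent. The two unequal outcomes of a pair are equally likely, with total probability $q_l\le p$. Each equal outcome has probability at least $1/4$.

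We may therefore generate the pair as follows. With probability $1/2$, take a uniform bit and a copy flipped with probability $2q_l$. Otherwise, take a suitably distributed equal pair. Condition on the positions and values of the pairs of the second kind. Peres's theorem then bounds the last probability by $2\sqrt{2p}$.

Apply this to the $K+r$ forms in $H$ and $f$. With Step 1, we obtain for every $\theta$

$$\Pr_\omega[f(\bar z)\ne H(\bar z)]\le\sqrt{e\epsilon}+34(K+r)n^{-1/4}.\tag{5}$$

*Step 3: the plane often contains a corner.* Let $\beta=\sqrt{2/\pi}$. By the law of large numbers and Gaussian tail bounds, the following hold with probability $1-o(1)$ over the chip:

* All weights have size at most $\log n$.
* The $r$ coefficient vectors $v\in\mathbb R^n$ have squared norms $n+o(n)$ and pairwise inner products $o(n)$.
* $\langle v,\nu\rangle$ is $\beta n+o(n)$ for $U_1$ and $o(n)$ for the other forms. The same holds for $\nu'$ and $X_1$.

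The middle position is used here: the coefficients of $X_j$ and $Y_j$ are opposite before index $t$ and equal after it.

Fix such a chip, and let $L$ be one of its forms. The coefficient of $\theta_1$ in $L(\bar z)/\sqrt n$ is $n^{-1/2}\sum_{l\in J_1}v_l\nu_l$. It has mean $\langle v,\nu\rangle/n$ and variance $O(p)$. The coefficient of $\theta_2$ behaves in the same way. The Lindeberg central limit theorem applies jointly to the constant terms.

Hence the $r$ affine functions $L(\bar z)/\sqrt n$, with $U_1$ and $X_1$ listed first, converge jointly in distribution to

$$\zeta_1+\beta\theta_1,\quad\zeta_2+\beta\theta_2,\quad\zeta_3,\ \dots,\ \zeta_r,$$

where the $\zeta_i$ are independent standard Gaussians.

The event $|\zeta_1|,|\zeta_2|<0.1$ and $\zeta_3,\dots,\zeta_r>1$ has positive probability. So, for large $n$, the following hold with probability at least some $\kappa_1(r)>0$ over $\omega$:

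* All forms other than $U_1$ and $X_1$ are positive throughout $\Theta$.
* The affine map $\theta\mapsto(u,x)=100\,(-U_1(\bar z),X_1(\bar z))/\sqrt n$ has determinant of size at most $10^4$, and the image of $\Theta$ contains $[-10,10]^2$.

For such $\omega$, we have $f(\bar z)=-1$ exactly when $U_1\ge0$ and $X_1<0$. Thus $f(\bar z)=Q(u,x)$ almost everywhere on $\Theta$. Meanwhile, $H(\bar z)$ is a product of $K$ signs of affine functions of $(u,x)$. Averaging (5) over $\theta$ and applying Lemma 4 gives

$$\frac{\kappa_0\kappa_1}{10^4K^2}\le\sqrt{e\epsilon}+34(K+r)n^{-1/4}.$$

One of the two terms on the right is at least half of the left side. The first case gives $K=\Omega(\epsilon^{-1/4})$, and the second gives $K=\Omega(n^{1/12})$. ∎

## 4 Conclusion

We showed that, in the noise-free additive delay model, interposition can be replaced by additional XOR chains. On uniform challenges, any fixed accuracy is reached with a number of chains independent of the number of stages. For typical Gaussian chips with fixed layer sizes and middle interposition, exact simulation takes $n^{\Theta(1)}$ chains.

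The dependence on accuracy is not settled. For these chips and large $n$, our lower bound is polynomial in $1/\epsilon$ and our upper bounds are exponential. The simulations are also built from the delays of the chip, so they do not decide whether the iPUF can be learned efficiently from random examples under every distribution.
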